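# Overcomplete ICA and Causal Discovery with Latent Confounders in Time Polynomial in the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Overcomplete independent component analysis (OICA) identifies linear non-Gaussian causal models with latent confounders, but it is widely regarded as too hard to compute. We show that, under a faithfulness condition on the source cumulants, its computational cost is polynomial in the dimension and in its statistical cost, for every mixing matrix. We define a condition number $\kappa$ that is finite exactly when no two columns are collinear. A spectral algorithm recovers the matrix from $p$ observed variables in time $(p\kappa)^{O(1)}/\varepsilon^2$, with an exponent independent of the cumulant order. Conversely, for every matrix there are admissible source and noise laws for which merely counting the sources takes $\kappa^{\Omega(1)}$ samples. As an application, causal models with at most $\ell$ latent parents per variable and signal margins polynomial in $1/\ell$ can be learned in time $\ell^{O(\ell)}p^{O(1)}$. No pure children are needed, the observed graph is arbitrary, and the dependence on $\ell$ is optimal. Without the faithfulness condition, statistical query algorithms cannot achieve a fixed exponent.

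## 1. Introduction

Most observational studies leave some common causes unmeasured, and these variables can hide or imitate causal relations among the measured ones. This paper asks how much data and computation are needed to learn a linear non-Gaussian causal model when the confounders may be arranged arbitrarily.

The latent-variable linear non-Gaussian acyclic model (lvLiNGAM) reduces this task to OICA (Hoyer et al., 2008). The mixing matrix is identifiable when no two columns are collinear (Eriksson & Koivunen, 2004), and it generically determines the causal model up to equivalence (Salehkaleybar et al., 2020; Dai et al., 2026). Likelihood-based OICA suffers from local optima. Cai et al. (2023) therefore replaced it by a ratio of cumulants, which applies when every confounder has a pure set of children. Schkoda et al. (2024) and Cai & Hara (2026) weakened the graphical conditions and proved identification for generic parameters.

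A separate line of work gives provable OICA algorithms (Goyal et al., 2014; Podosinnikova et al., 2019). The method of Goyal et al. applies whenever the $k$-th tensor powers of the columns are linearly independent, but it costs $p^{\Omega(k)}$. They leave open how much of this cost is unavoidable. Known statistical lower bounds concern particular configurations, such as random columns in low dimension (Anderson et al., 2014) or equally spaced columns (Xiao et al., 2026).

The basic question is thus whether a mixing matrix that can be learned from a moderate sample can also be learned in moderate time. We answer it with the following results.

1. Every mixing matrix can be learned in time polynomial in $p$ and a condition number $\kappa$, if the source cumulants agree in sign or are generic (Theorem 2.7). This covers sources drawn from any fixed finite family of sub-Gaussian, non-Gaussian laws.
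2. For every mixing matrix, $\kappa^{\Omega(1)}$ samples are necessary (Theorem 4.1).
3. Learning an lvLiNGAM is fixed-parameter tractable in the number of latent parents per variable (Theorem 3.4), with optimal dependence on that number (Theorem 4.3).
4. If cumulants may cancel, the sample bound remains true, but statistical query algorithms need $p^{\Omega(k)}$ resources (Theorem 4.4).

The algorithm compresses the cumulant tensors a few orders at a time and then solves one eigenvalue problem. Such compression was introduced by Liu & Li (2022) and generalized by Diakonikolas & Kane (2024) to moment tensors with nonnegative weights. Zhou (2026) gives an implicit decomposition for nearly orthogonal tensor powers. OICA raises two further difficulties. It needs a cumulant estimator whose variance does not grow with $p$, and its weights can have either sign. We resolve the first by analyzing an identity of Good (1975). For the second we use spectral averaging (Wegner, 1981; Simon & Wolff, 1986), together with noise addition as in adaptive data analysis (Dwork et al., 2015). The lower bound uses Poisson sources, following Anderson et al. Its new step turns ill-conditioning at one tensor order into near-equality of all lower even cumulants.

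Section 2 solves OICA, and Section 3 applies the solution to lvLiNGAM. Section 4 gives the lower bounds. Sections 5 and 6 discuss limitations and conclude. The proofs are in the appendix.

## 2. Closed-Form Solution to OICA in the General Case

### 2.1 Model and Assumptions

We observe independent copies of
$$X=AS+G=\sum_{j=1}^m a_jS_j+G\in\mathbb R^p. \tag{1}$$
The columns $a_j$ are unit vectors, and their number $m$ is unknown. The sources $S_j$ are centered and independent. The noise $G$ is an independent centered Gaussian vector with unknown covariance, possibly zero. For $t\ge3$, the $t$-th cumulant tensor of $X$ is
$$\mathcal C_t=\sum_j \operatorname{cum}_t(S_j)\,a_j^{\otimes t}.$$
We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of matrices. Put $\Gamma=A^\top A$. Fix an integer $b\ge2$ and a number $\rho\ge2$.

**Assumption 2.1** (Scale and tails). We have $\operatorname{Cov}(X)\preceq\rho I$. Each source satisfies $\operatorname{Var}(S_j)\ge1$ and $\|S_j\|_{L^t}\le t^b\|S_j\|_{L^2}$ for all $t\ge2$.

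The variance conditions are a normalization: $\rho$ compares the largest variance of $X$ with that of the weakest source. They imply $\|A\|^2\le\rho$ and $m\le\rho p$.

**Definition 2.2** (Condition number). Let
$$\sigma_k(A)=\min_{\|z\|=1}\Big\|\sum_j z_ja_j^{\otimes k}\Big\|,\qquad \kappa(A,\rho)=\min_{k\ge1}\frac{(k\rho)^k}{\sigma_k(A)}.$$

Here $\sigma_k^2$ is the smallest eigenvalue of the entrywise power $\Gamma^{\circ k}$. It is at most $1$, and it is nondecreasing in $k$ by the Schur product theorem. It tends to $1$ if no two columns are collinear, and is identically $0$ otherwise.

**Assumption 2.3** (Cumulant faithfulness). We are given $\tau\in(0,1]$ and integers $1=r_0<r_1<\cdots$ with $r_h-r_{h-1}\le b$. For $h\ge1$, put $w_{jh}=\operatorname{cum}_{2r_h}(S_j)$ and $\tau_h=\tau r_h^{-br_h}$. One of the following holds.

- **(a) Common signs.** For each $h$, the numbers $w_{1h},\dots,w_{mh}$ have the same sign and modulus at least $\tau_h$.
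- **(b) Generic values.** The $w_{jh}$ are drawn once, independently, from densities bounded by $1/\tau_h$. The sources may then have any laws with these cumulants that satisfy Assumption 2.1.

The assumption is needed only for the finitely many orders that the algorithm reads. It places no restriction on $A$. Case (b) is a quantitative form of the generic-cumulant assumption of Schkoda et al. (2024). In that case, all probabilities include the draw of the cumulants. Case (a) involves no randomness and covers the usual source families.

**Proposition 2.4.** Let $\mathcal F$ be either of the following:

1. the family consisting of the uniform, Rademacher, Laplace, centered exponential and cubed Gaussian laws;
2. any finite family of centered, sub-Gaussian, non-Gaussian laws.

There are $b$, $\tau$ and $(r_h)$, depending only on $\mathcal F$, with the following property. If each source is a multiple of a variable from $\mathcal F$ and has variance at least one, then the tail bound and Assumption 2.3(a) hold.

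### 2.2 Estimating Compressed Cumulants

The tensor $\mathcal C_t$ has $p^t$ entries, so we never form it. The next lemma lets us estimate any low-dimensional image of it.

**Lemma 2.5.** Suppose Assumption 2.1 holds. Let $t\ge3$, $\omega=e^{2\pi\mathrm i/t}$, and $Y=\sum_{l=1}^t\omega^lX^{(l)}$, where the $X^{(l)}$ are independent copies of $X$. Then $\mathbb E\,Y^{\otimes t}=t\,\mathcal C_t$, and every real tensor $P$ satisfies
$$\operatorname{Var}\langle P,Y^{\otimes t}\rangle\le\big((2t)^{2b+3}\rho\big)^t\,\|P\|^2 .$$

The expectation formula is Good's. What we need in addition is that the variance bound involves neither $p$ nor $m$.

### 2.3 From Compressed Cumulants to the Mixing Matrix

Suppose a linear map $\Pi$ sends the tensors $a_j^{\otimes r}$ to linearly independent vectors $u_j$. Take $t=2r+d+1$ with $d\ge1$, and a generic $y\in\mathbb R^p$. For $z\in\mathbb R^p$, define the matrix
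$$T(z)=\big(\Pi\otimes\Pi\otimes(y^\top)^{\otimes d}\otimes z^\top\big)\mathcal C_t=\sum_j\operatorname{cum}_t(S_j)\langle y,a_j\rangle^d\langle z,a_j\rangle\,u_ju_j^\top. \tag{2}$$
If these cumulants are nonzero, then $T(y)$ has rank $m$. For generic $x$, the nonzero eigenvalues of $T(x)T(y)^+$ are the ratios $\langle x,a_j\rangle/\langle y,a_j\rangle$. The corresponding spectral projectors $P_j$ give
$$a_j\ \propto\ \big(\operatorname{tr}(P_jT(e_1)),\dots,\operatorname{tr}(P_jT(e_p))\big). \tag{3}$$
This is simultaneous diagonalization (Leurgans et al., 1993; Goyal et al., 2014), a matrix version of the cumulant ratio of Cai et al. (2023). The main task is to find $\Pi$.

Given $k$, a bound $0<\sigma\le\sigma_k(A)$ and a failure probability $\eta\in(0,1)$, put
$$Q=\frac{p\,(k\rho)^k}{\sigma\tau\eta}.$$
The algorithm uses a noise level $\xi$ and a threshold $\zeta$. Both are fixed negative powers of $Q$, chosen in the proofs.

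> **Algorithm 1** (OICA from compressed cumulants)
>
> **Input:** samples of $X$ and the parameters $b,\rho,\tau,(r_h),k,\sigma,\varepsilon,\eta$.
> **Output:** the number of sources and the columns of $A$.
>
> 1. Set $\Pi_0=I_p$. Let $H$ be the first index with $r_H\ge k$.
> 2. For $h=1,\dots,H$:
>    - Put $\Psi_h=\Pi_{h-1}\otimes I_p^{\otimes(r_h-r_{h-1})}$.
>    - Estimate the matrix $M_h=(\Psi_h\otimes\Psi_h)\mathcal C_{2r_h}$ from fresh samples by Lemma 2.5. Add independent $N(0,\xi^2)$ noise to its entries.
>    - Let the rows of $\Phi_h$ be the top $\lfloor\rho p\rfloor$ left singular vectors of the result, or all of them if there are fewer. Put $\Pi_h=\Phi_h\Psi_h$.
> 3. Draw independent $x,y\sim N(0,I_p)$. Using fresh samples, estimate $T(e_1),\dots,T(e_p)$ in (2), with $\Pi=\Pi_H$ and $t=2r_{H+1}$. Extend the estimate $\widehat T$ linearly.
> 4. Set the singular values of $\widehat T(y)$ below $\zeta$ to zero, and let $\widehat m$ be the resulting rank.
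> 5. Apply (3) to the $\widehat m$ eigenvalues of $\widehat T(x)\widehat T(y)^+$ of largest modulus, and normalize.

**Lemma 2.6.** Under Assumptions 2.1 and 2.3, Step 2 uses $Q^{O(1)}$ samples. With probability at least $1-\eta/2$, the matrix $U$ with columns $u_j=\Pi_Ha_j^{\otimes r_H}$ satisfies $\|Uz\|\ge\sigma\|z\|/2$ for all $z$.

### 2.4 Time Complexity Analysis

We count real arithmetic operations and treat spectral decompositions as polynomial-time primitives. Only the small matrices $\Phi_h$ are stored, and the maps $\Pi_h$ are applied through them. The constants $C$ and $O(1)$ in the upper bounds depend only on $b$.

**Theorem 2.7.** Suppose Assumptions 2.1 and 2.3 hold, and let $\varepsilon\in(0,1)$. Algorithm 1 uses at most $Q^C/\varepsilon^2$ samples and operations. With probability at least $1-\eta$, it returns $m$ and every column of $A$ within distance $\varepsilon$, up to signs and order.

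In particular, given any $\bar\kappa\ge\kappa(A,\rho)$, the cost is at most
$$\Big(\frac{p\bar\kappa}{\tau\eta}\Big)^{C}\varepsilon^{-2}.$$

**Example 1.** Suppose only that $|\Gamma_{ij}|\le1-\delta$ for $i\ne j$. Since $\sum_j\Gamma_{ij}^2\le\rho$, the absolute off-diagonal row sums of $\Gamma^{\circ k}$ are at most $\rho(1-\delta)^{k-2}$. Thus $\sigma_k^2\ge1/2$ for $k=2+\lceil\delta^{-1}\log2\rho\rceil$. For fixed $\delta,\tau,\eta$, the cost is $\rho^{O(\log\rho)}p^{C}/\varepsilon^2$, with no rank or genericity condition on $A$.

## 3. Estimation of Canonical lvLiNGAM

### 3.1 Canonical lvLiNGAM

The model is
$$X=BX+E,\qquad E=\Lambda L+S_X.$$
The matrix $B$ is supported on a directed acyclic graph, and each latent variable in $L$ has at least two children. The sources are the components of $L$ and $S_X$, which are centered and independent. The mixing matrix is $(I-B)^{-1}[\Lambda\ \ I]$.

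**Assumption 3.1** (Confounding degree). Each observed variable has at most $\ell$ latent parents.

**Assumption 3.2** (Visible and distinct sources). There is $\beta\in(0,1]$ such that:

1. every source has absolute correlation at least $\beta$ with some disturbance $E_i$;
2. for any two sources, some linear combination of the $E_i$ is uncorrelated with one and has absolute correlation at least $\beta$ with the other.

**Assumption 3.3** (Path faithfulness). There is $\mu\in(0,1]$ such that each source has absolute correlation at least $\mu$ with each of its observed descendants.

Assumption 3.2 does not involve $B$. It holds for some $\beta$ exactly when the mixing columns are pairwise non-collinear. For example, suppose the nonzero loadings and the source variances lie between two positive constants in absolute value, and different confounders have different sets of children. Then any two sources are separated by an equation containing only one of them, so $\beta=\Omega((\ell+1)^{-1/2})$.

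Assumption 3.3 is used only to read off the graph. A variable may have arbitrarily many observed parents and latent ancestors, and a confounder may affect every variable.

### 3.2 Identifying the Confounders and the Causal Order

We whiten the data, run Algorithm 1 with $k=\ell+1$, and threshold the estimated mixing matrix.

**Theorem 3.4.** Suppose Assumptions 3.1–3.3 hold, and the standardized sources satisfy the tail bound of Assumption 2.1 and Assumption 2.3. There is an algorithm that uses
$$\Big(\frac{\ell+2}{\beta}\Big)^{C(\ell+1)}\Big(\frac{p}{\mu\tau\eta}\Big)^{C}\varepsilon^{-2}$$
samples and operations and, with probability at least $1-\eta$, returns:

- the number of latent confounders;
- all ancestral relations among the observed variables;
- every column of the mixing matrix, up to scale and order, with its exact support and within angle $\varepsilon$, where angles are measured after whitening.

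The distribution determines the mixing matrix only up to scale and order. The finitely many compatible matrices $B$ are described by Salehkaleybar et al. (2020).

## 4. Lower Bounds

A test *distinguishes* two models if it errs with probability at most $1/3$ under each.

### 4.1 Every Mixing Matrix

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $A$ have $m\ge2$ pairwise non-collinear unit columns, and let $\rho\ge8\|A\|^2$. There are two models (1), one with matrix $A$ and one with a column of $A$ deleted, such that:

1. both satisfy Assumption 2.1 with $b=2$, and all even cumulants of all sources are at least $1$;
2. distinguishing them requires at least $\kappa(A,\rho)^c/9$ samples.

If $\sum_jv_ja_ja_j^\top=I$ for some $v_j\in[0,1/2]$, both models can be taken with $G=0$.

The last condition holds for a whitened noiseless model in which no source has squared correlation above $1/2$ with a linear combination of $X$. The factor $8$ is harmless: Assumption 2.1 already forces $\rho\ge\|A\|^2$, and $\kappa(A,8\rho)\le\kappa(A,\rho)^4$.

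Deleting a column cannot increase $\kappa$, so Theorems 2.7 and 4.1 combine as follows.

**Corollary 4.2** (Optimality for every matrix). Let $A$ and $\rho$ be as in Theorem 4.1. Consider the models that satisfy Assumptions 2.1 and 2.3(a) with $\tau=1$, and whose matrix is $A$ or $A$ with one column deleted. Let $n^*$ be the least sample size with which some procedure finds the number of sources in each of them with probability $2/3$. Then
$$\kappa^c/9\le n^*\le(p\kappa)^{O(1)},$$
and Algorithm 1, given $\kappa$, learns each of these models in time $(pn^*)^{O(1)}/\varepsilon^2$.

### 4.2 Causal Direction

**Theorem 4.3.** For every $\ell\ge1$, there are two lvLiNGAMs on $(X_1,X_2)$, one with $X_1\to X_2$ and one with $X_2\to X_1$, that require $\ell^{2\ell}/18$ samples to distinguish. Both satisfy the hypotheses of Theorem 3.4 with $b=2$, $\tau=1$ and $\beta=\mu=(\ell+2)^{-2}$.

These models can be padded with independent variables. Hence, at these margins, causal discovery takes time polynomial in $p$ when $\ell=O(\log p/\log\log p)$. It needs superpolynomially many samples when $\ell$ grows faster.

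### 4.3 Violation of Cumulant Faithfulness

A statistical query algorithm submits functions $f:\mathbb R^p\to[-1,1]$ and receives $\mathbb Ef(X)$ up to an adversarial error $\gamma$.

**Theorem 4.4.**

1. Replace Assumption 2.3 by $\min_j|\operatorname{cum}_{2k+2}(S_j)|\ge\tau$. An estimator with unrestricted running time still attains the conclusion of Theorem 2.7 with $Q^C/\varepsilon^2$ samples.
2. For every even $m\ge4$, there are $\tau,\sigma,c_m>0$ such that, for all large $p$, the following holds. There is a family of models with $m$ sources that satisfy Assumption 2.1 with $b=2$ and $\rho=m/2$. They have $\sigma_{m-1}(A)\ge\sigma$, and all even source cumulants of orders $4,\dots,4m$ have modulus $\tau$. A statistical query algorithm that finds one column of each model within $1/2$, up to sign and with probability $2/3$, needs at least $c_m\gamma^2p^{m/2}$ queries.

The exponent of $p$ in the sample bound is fixed, while the exponent in the query bound grows with $m$. Thus the condition against cancellation cannot be dropped for this class of algorithms.

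## 5. Discussion

The results locate the difficulty of OICA in two places. One is the geometry of the columns, which costs samples whatever method is used. The other is cancellation between cumulants, which can cost computation even when samples are plentiful.

There are three limitations. First, the bounds match only up to polynomial factors. The exponents are not optimized, and we make no claim about practical speed. Second, Theorem 4.1 holds for every matrix but chooses the source and noise laws. Special models, such as noiseless discrete ones, may be easier. Third, the algorithm takes the parameters in the assumptions as inputs, and the value of $b$ in Proposition 2.4(2) depends on the family.

## 6. Conclusion

We gave a spectral solution to OICA for every matrix with non-collinear columns. Under cumulant faithfulness, its running time is polynomial in the dimension and in the number of samples that any method needs for that matrix. It yields fixed-parameter tractable causal discovery without pure children. Sharper exponents and nonlinear mechanisms remain open.

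## Appendix A. Proofs

We write $\mathrm{poly}$ for a quantity bounded by $Q^{C}$, where $C$ depends only on $b$. Algorithm 1 uses only orders $t\le2k+4b$. Hence $m$, $k$, $1/\tau_h$, all matrix dimensions, and the variance factor in Lemma 2.5 are $\mathrm{poly}$.

### A.1 Proof of Proposition 2.4

Scaling a standardized source up preserves the signs of its even cumulants and does not decrease their moduli. So it suffices to treat unit variance.

(1) Take $b=2$ and $r_h=2h+1$, so that the orders are $t=6,10,14,\dots$. The tail bounds are elementary. Before standardization, the five cumulants are
$$2^tB_t/t,\qquad 2^t(2^t-1)B_t/t,\qquad 2(t-1)!,\qquad (t-1)!,$$
and, by the diagram formula, the number of connected pairings of $t$ triples. The Bernoulli numbers satisfy $B_t\ge1/42$ at these orders, and the last count is at least one. So each standardized cumulant is at least $c_0^t$ for an absolute $c_0>0$. This is at least $\tau(t/2)^{-t}$ for a suitable absolute $\tau$.

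(2) The moment generating function of each law is entire of order at most two. By Hadamard's factorization it has zeros, since otherwise the law would be Gaussian. The same factorization gives, with zeros counted with multiplicity,
$$\sum_z|z|^{-3}<\infty,\qquad\operatorname{cum}_t=-(t-1)!\sum_z z^{-t}\quad(t\ge3).$$
Collect the finitely many zeros of least modulus of each law. The integers $r$ for which all of them satisfy $|\arg z^{2r}|\le\pi/3$ have bounded gaps, because rotations of a torus are uniformly recurrent.

Along these $r$, a law with least zero modulus $R$ has $\sum_zz^{-2r}\ge(1/2-o(1))R^{-2r}$. Thus all the cumulants of order $2r$ are at most $-1$ once $r$ is large. List these $r$ as $r_1<r_2<\cdots$, take $\tau=1$, and choose $b$ large enough for the gaps and the tails. ∎

### A.2 Proof of Lemma 2.5

Write $X=FZ$, where $Z$ consists of the standardized sources and independent standard Gaussians. Then $\|F\|^2\le\rho$ and $Y=F\widetilde Z$, where the variables $\widetilde Z_j=\sum_l\omega^lZ_j^{(l)}$ are independent.

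Cyclically shifting the copies shows that $\omega\widetilde Z_j$ has the same law as $\widetilde Z_j$. Therefore, for multi-indices $\alpha,\alpha'$,
$$\mathbb E\,\widetilde Z^{\alpha}\overline{\widetilde Z^{\alpha'}}=0\quad\text{unless }\alpha\equiv\alpha'\pmod t. \tag{4}$$
In particular, a monomial of degree $t$ has mean zero unless it is a pure power. By multilinearity, the $q$-th cumulant of $\widetilde Z_j$ is $\sum_l\omega^{lq}\operatorname{cum}_q(Z_j)$, which vanishes for $1\le q<t$. So $\mathbb E\widetilde Z_j^t=t\operatorname{cum}_t(Z_j)$. This proves the expectation formula.

Distinct monomials of degree $t$ are uncorrelated. Indeed, if both are pure powers, they are independent. Otherwise one has mean zero and their exponents are incongruent modulo $t$, so (4) applies.

Expand $\langle P,Y^{\otimes t}\rangle=\sum_{|\alpha|=t}c_\alpha\widetilde Z^\alpha$. The coefficients sum disjoint sets of at most $t!$ entries of $(F^\top)^{\otimes t}P$, so $\sum c_\alpha^2\le t!\,\rho^t\|P\|^2$. Also
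$$\mathbb E|\widetilde Z^\alpha|^2\le\max_j\|\widetilde Z_j\|_{L^{2t}}^{2t}\le\big(t(2t)^b\big)^{2t}.$$
Multiplying these bounds proves the lemma. ∎

We use two consequences. First, $|\operatorname{cum}_t(S_j)|\le\rho^{t/2}\,\mathbb E|\widetilde Z_j|^t\le\mathrm{poly}$. Second, let $\mathcal L$ be a real linear map whose norm and output dimension are $\mathrm{poly}$. The average of $n$ copies of $\operatorname{Re}\mathcal L(Y^{\otimes t})/t$ estimates $\mathcal L\mathcal C_t$ with mean squared Euclidean error at most $\mathrm{poly}/n$.

### A.3 Proof of Lemma 2.6

**Step 1: an ideal process.** All $\Psi_h$ and $\Pi_h$ have orthonormal rows. With $\mathrm{poly}/\xi^4$ samples, the estimate $\widehat M_h$ has expected Frobenius error at most $\xi^2$. Let $W_h$ be the added noise. Given $\widehat M_h$, the Gaussian laws of $\widehat M_h+W_h$ and $M_h+W_h$ are within total variation distance $\|\widehat M_h-M_h\|_F/\xi$.

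Hence, except with probability $H\xi$, Step 2 of the algorithm can be coupled to an ideal process that uses $M_h+W_h$. We analyze this process. In it, $\Psi_h$ depends only on $A$, the earlier noise matrices, and the cumulants $w_{jh'}$ with $h'<h$.

**Step 2: the loss at one stage.** Fix $h$, and put $v_j=\Psi_ha_j^{\otimes r_h}$, so that $M_h=\sum_jw_{jh}v_jv_j^\top$. Let $P=I-\Phi_h^\top\Phi_h$ and $\theta=2\sqrt\xi$. By Markov's inequality, the event $\mathcal E_h=\{\|W_h\|\le\sqrt\xi\}$ fails with probability at most $\mathrm{poly}\cdot\xi$.

Since $\operatorname{rank}M_h\le m\le\lfloor\rho p\rfloor$, the discarded singular values are at most $\|W_h\|$. So $\|PM_h\|\le\theta$ on $\mathcal E_h$. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal E_h}\|Pv_j\|^2\big]\le4\pi\theta/\tau_h. \tag{5}$$

In case (a), the weights share a sign, so $\tau_h\|Pv_j\|^2\le\|PM_hP\|\le\theta$.

In case (b), assume $v_j\ne0$, and put
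$$z=(M_h-\mathrm i\theta)^{-1}v_j,\qquad g=v_j^\top z.$$
The spectral theorem gives $\|z\|^2=\operatorname{Im}g/\theta$. On $\mathcal E_h$, it follows that
$$\|Pv_j\|^2=\|P(M_h-\mathrm i\theta)z\|^2\le4\theta^2\|z\|^2=4\theta\operatorname{Im}g.$$
Condition on $\Psi_h$ and on $w_{j'h}$ for $j'\neq j$. By Step 1, $w=w_{jh}$ still has density at most $1/\tau_h$. The Sherman–Morrison formula gives
$$g(w)=\frac1{w+1/g(0)},\qquad\operatorname{Im}g(0)>0.$$
Thus $\operatorname{Im}g(w)$ is $\pi$ times a Cauchy density in $w$. Its conditional expectation is at most $\pi/\tau_h$, which proves (5).

**Step 3: the losses add.** The columns are unit vectors, so $\|v_j\|=\|\Pi_{h-1}a_j^{\otimes r_{h-1}}\|$ and
$$\|\Pi_ha_j^{\otimes r_h}\|^2=\|\Pi_{h-1}a_j^{\otimes r_{h-1}}\|^2-\|Pv_j\|^2.$$
The matrix $\Gamma^{\circ r_H}-U^\top U$ is positive semidefinite, and its trace is the sum of these losses over $j$ and $h$. By (5) and Markov's inequality, this trace is at most $\sigma^2/2$ except with probability $\mathrm{poly}\cdot\sqrt\xi$.

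Take $\xi=Q^{-C}$ with $C$ large enough that all failure probabilities sum to at most $\eta/2$. Since $\sigma_{r_H}(A)\ge\sigma$, we obtain $U^\top U\succeq(\sigma^2/2)I$. ∎

### A.4 Proof of Theorem 2.7

For $i\ne j$, we have $\sigma^2\le1-|\Gamma_{ij}|^k\le k(1-\Gamma_{ij}^2)$. The quantity
$$\Delta_{ij}=\langle x,a_i\rangle\langle y,a_j\rangle-\langle x,a_j\rangle\langle y,a_i\rangle$$
is $(1-\Gamma_{ij}^2)^{1/2}$ times the determinant of a standard Gaussian $2\times2$ matrix. That determinant has density $e^{-|s|}/2$. Hence, with probability at least $1-\eta/8$,
$$\|x\|,\|y\|\le\mathrm{poly},\qquad|\langle x,a_j\rangle|,\ |\langle y,a_j\rangle|,\ |\Delta_{ij}|\ge1/\mathrm{poly}. \tag{6}$$

**Lemma A.1.** Assume (6). Let $\Pi$ be any map with orthonormal rows and $\mathrm{poly}$ output dimension, and let $\zeta$ be a fixed negative power of $Q$. Suppose each $T(e_i)$ is estimated within $\delta=\varepsilon Q^{-C'}$, with $C'$ sufficiently large. Then $\widehat m\le m$. If $\widehat m=m$, every column is recovered within $\varepsilon$.

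*Proof.* Write $T(y)=UDU^\top$, where $D_{jj}=\operatorname{cum}_t(S_j)\langle y,a_j\rangle^{d+1}$. This matrix has rank at most $m$, and the estimation error is below $\zeta/2$. So $\widehat m\le m$.

Suppose $\widehat m=m$. The $m$-th singular value of $T(y)$ is then at least $\zeta/2$. Since $\|U\|,\|D\|\le\mathrm{poly}$, the matrix $U$ has full column rank, and $\|U^+\|,\|D^{-1}\|\le\mathrm{poly}$.

The truncated estimate of $T(y)$ has rank $m$ and error $\mathrm{poly}\cdot\delta$. For matrices $M,M'$ of equal rank, Wedin (1973) gives
$$\|M^+-M'^+\|\le2\|M^+\|\,\|M'^+\|\,\|M-M'\|.$$
So the matrix $\widehat K$ in Step 5 is within $\mathrm{poly}\cdot\delta$ of
$$K=T(x)T(y)^+=U\operatorname{diag}(\lambda_j)U^+,\qquad\lambda_j=\langle x,a_j\rangle/\langle y,a_j\rangle.$$

By (6), the least distance $g$ between the points $0,\lambda_1,\dots,\lambda_m$ is at least $1/\mathrm{poly}$. With $P_j=Ue_je_j^\top U^+$, we have
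$$(s-K)^{-1}=\sum_j\frac{P_j}{s-\lambda_j}+\frac{I-UU^+}{s}.$$
This has norm $\mathrm{poly}$ outside the open discs of radius $g/3$ about those points. By the Neumann series, no eigenvalue leaves the discs along the segment from $K$ to $\widehat K$. Thus $\widehat K$ has exactly one eigenvalue in the disc about each $\lambda_j$, necessarily real, and these are its $m$ largest in modulus.

Integrating the resolvents around these discs gives $\|\widehat P_j-P_j\|\le\mathrm{poly}\cdot\delta$. Finally,
$$\operatorname{tr}(P_jT(e_i))=\frac{D_{jj}\|u_j\|^2}{\langle y,a_j\rangle}\,\langle e_i,a_j\rangle,$$
and the prefactor has modulus at least $1/\mathrm{poly}$. So the normalized estimate is within $\mathrm{poly}\cdot\delta\le\varepsilon$ of $\pm a_j$. ∎

We return to the theorem. Assumption 2.3 gives $\min_j|w_{j,H+1}|\ge\tau_{H+1}\eta/(16m)$, except with probability $\eta/8$. Together with Lemma 2.6 and (6), this bounds the $m$-th singular value of $T(y)$ below by a fixed negative power of $Q$. Take $\zeta$ to be at most half of that bound.

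With $\mathrm{poly}/\varepsilon^2$ samples, the accuracy required by Lemma A.1 holds except with probability $\eta/4$. Then $\widehat m=m$, and the lemma applies. The total failure probability is at most $\eta$.

Each sample is processed in $\mathrm{poly}$ operations through the recursion
$$\Pi_hY^{\otimes r_h}=\Phi_h\big((\Pi_{h-1}Y^{\otimes r_{h-1}})\otimes Y^{\otimes(r_h-r_{h-1})}\big).$$

Given $\bar\kappa$, take the largest $k$ with $(k\rho)^k\le\bar\kappa$, and set $\sigma=1/\bar\kappa$. A minimizer $k^*$ in Definition 2.2 satisfies $k^*\le k$ and $\sigma_{k^*}\ge1/\bar\kappa$. So this choice is valid, and $Q\le p\bar\kappa^2/(\tau\eta)$. ∎

### A.5 Proof of Theorem 3.4

**Whitening.** In case (b), the whitening matrix must be essentially independent of the random cumulants. We achieve this by resampling. Let $\Sigma=\operatorname{Cov}(X)$, and let $\widehat\Sigma$ be the second-moment matrix of $n_0$ samples. The tail bound gives
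$$\mathbb E\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F^2\le Cp^2/n_0.$$
Draw $n_1=\lceil Cp^2/\eta\rceil$ synthetic vectors from $N(0,\widehat\Sigma)$, and let $W$ be the inverse square root of their second-moment matrix.

When the Frobenius norm above is at most $1/2$, its square bounds the Kullback–Leibler divergence of $N(0,\widehat\Sigma)$ from $N(0,\Sigma)$. Take $n_0$ polynomial in $p/\eta$. By Pinsker's inequality, the synthetic sample can be coupled, except with probability $\eta/4$, to a sample from $N(0,\Sigma)$ that is independent of the cumulants. For that sample, Chebyshev's inequality gives $I/2\preceq W\Sigma W^\top\preceq2I$, except with probability $\eta/4$. Condition on such a $W$, and use fresh data from now on.

Write $WX=\sum_jc_jZ_j$ with standardized sources $Z_j$, and put $a_j=c_j/\|c_j\|$. We have $\|c_j\|\le\sqrt2$. For every unit vector $f$, with $\varrho=|\operatorname{corr}(f^\top WX,Z_j)|$,
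$$|\langle f,c_j\rangle|\ge\varrho/\sqrt2,\qquad|\langle f,a_j\rangle|\ge\varrho/2, \tag{7}$$
and both inner products vanish if $\varrho=0$.

Each $E_i$ is a linear function of $X$, so $\|c_j\|\ge\beta/\sqrt2$. Thus $\sqrt2\,WX/\beta$ satisfies Assumption 2.1 with $\rho=4/\beta^2$. Its sources are the $Z_j$ multiplied by factors of at least one, so Assumption 2.3 persists.

**Conditioning.** Fix $j$. By Assumption 3.2(1) and (7), some $E_i$ corresponds to a unit vector $f_0$ with $|\langle f_0,a_j\rangle|\ge\beta/2$. This vector is orthogonal to all other columns except at most $\ell$.

For each exception $j'$, Assumption 3.2(2) and (7) show that the angle between $a_j$ and $a_{j'}$ has sine at least $\beta/2$. So there is a unit vector $f_{j'}\perp a_{j'}$ with $|\langle f_{j'},a_j\rangle|\ge\beta/2$.

Take the tensor product of $f_0$ and these vectors, padded with copies of $a_j$ to order $k=\ell+1$. This unit tensor is orthogonal to $a_{j'}^{\otimes k}$ for every $j'\ne j$. Its inner product with $a_j^{\otimes k}$ has modulus at least $(\beta/2)^k$. Applying it to the largest coordinate of $z$ in Definition 2.2 gives
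$$\sigma_{k}(A)\ge(\beta/2)^{k}/\sqrt{\rho p}.$$

**Recovery.** Apply Theorem 2.7 with failure probability $\eta/2$ and accuracy $\min(\varepsilon,\mu)/10$. This has the stated cost. It gives the number $m-p$ of confounders, and the vectors $W^{-1}\widehat a_j$ estimate the mixing columns within the stated angle.

Let $f_i$ be the normalized $i$-th row of $W^{-1}$. By (7), $|\langle f_i,a_j\rangle|\ge\mu/2$ if source $j$ is an ancestor of $X_i$, and it is zero otherwise. Thresholding at $\mu/4$ therefore recovers all supports.

Finally, for $i\neq i'$, the variable $X_i$ is an ancestor of $X_{i'}$ exactly when the support of row $i$ is contained in that of row $i'$. One direction is transitivity. The other follows by considering the noise term of $X_i$. ∎

### A.6 Proof of Theorem 4.1

For laws with densities $f,f'$, put $d_H^2=\int(\sqrt f-\sqrt{f'})^2$. Their $n$-fold products are within total variation distance $\sqrt n\,d_H$. So distinguishing them requires $n\ge1/(9d_H^2)$.

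**Lemma A.2.** Let $\nu,\nu'$ be finitely supported finite measures on $\mathbb R^p$. Convolve the compound Poisson laws having these Lévy measures with $N(0,\lambda I)$. The resulting laws satisfy
$$d_H^2\le\frac14\sum_{t\ge1}\frac{\|\int x^{\otimes t}\,d(\nu-\nu')\|^2}{t!\,\lambda^t}.$$

*Proof.* For $s\in[0,1]$, let $\pi_s$ be the compound Poisson law with Lévy measure $(1-s)\nu'+s\nu$. Let $\varphi$ be the density of $N(0,\lambda I)$, and put $f_s=\pi_s*\varphi$. With $\Delta=\nu-\nu'-(\nu-\nu')(\mathbb R^p)\delta_0$, differentiating the convolution exponential gives $\partial_sf_s=\pi_s*(\Delta*\varphi)$. By Cauchy–Schwarz,
$$\int\frac{(\partial_sf_s)^2}{f_s}\le\int\frac{(\Delta*\varphi)^2}{\varphi}=\iint e^{\langle x,x'\rangle/\lambda}\,d\Delta(x)\,d\Delta(x').$$
Expand the exponential, and integrate $\|\partial_s\sqrt{f_s}\|_{L^2}$ over $s$. ∎

The next lemma converts one approximate tensor relation into relations at all lower even orders, with no loss in the dimension.

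**Lemma A.3.** Let $q\ge24$ be even, let $\rho\geq\|A\|^2$, and put $N=q\rho$. Suppose $\sigma_{4q+1}(A)\le N^{-3q}$. Then there is $\alpha\in[-1,1]^m$, with one coordinate equal to $1$ and at most $N^3$ nonzero coordinates, such that
$$R_t:=\sum_j\alpha_ja_j^{\otimes t}\quad\text{satisfies}\quad\|R_t\|\le N^{-2q}\qquad(t=2,4,\dots,q).$$

*Proof.* Let $z$ be a unit vector for which $Z=\sum_jz_ja_j^{\otimes(4q+1)}$ has norm at most $N^{-3q}$. Put $J_i=\{j:|\Gamma_{ij}|\ge1/N\}$. Since $\sum_j\Gamma_{ij}^2\le\rho$, we have $|J_i|\le N^3$.

Let $Z_i$ be the contraction of $Z$ with $a_i^{\otimes(3q+1)}$. Then
$$s_i:=\Big\|\sum_{j\in J_i}z_j\Gamma_{ij}^{3q+1}a_j^{\otimes q}\Big\|\le\|Z_i\|+\sum_{j\notin J_i}|\Gamma_{ij}|^{3q+1}|z_j|.$$
We bound each term in $\ell^2$ norm over $i$. The first has norm at most $\sqrt\rho\,\|Z\|$, because $\Gamma^{\circ(3q+1)}$ has absolute row sums at most $\rho$. The second is a symmetric nonnegative matrix, with row sums at most $\rho N^{1-3q}$, applied to a unit vector. Hence $\|s\|\le2N^{2-3q}$.

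Since $\|z\|=1$, some $i$ with $z_i\ne0$ has $s_i\le2N^{2-3q}|z_i|$. The coefficient of $a_i^{\otimes q}$ in the sum defining $s_i$ is $z_i$. Divide that sum by its coefficient of largest modulus. This gives $\alpha$ supported on $J_i$, with $\|R_q\|\le2N^{2-3q}$.

The orthogonal projector onto $\operatorname{span}\{a_j:j\in J_i\}$ has Frobenius norm at most $N^{3/2}$. Because the $a_j$ are unit vectors, contracting $R_t$ with this projector gives $R_{t-2}$. Therefore
$$\|R_t\|\le2N^{2-3q+3(q-2)/4}\le N^{-2q}.\qquad∎$$

**The two models.** Let $\alpha\in[-1,1]^m$ have $\alpha_i=1$. Each source is compound Poisson with symmetric jumps $\pm1$, so all its even cumulants equal its rate.

- In the first model, source $i$ has rate $1$ and the others have rate $2$.
- In the second model, source $i$ is absent and source $j\ne i$ has rate $2-\alpha_j\in[1,3]$.

Both models have noise $N(0,\lambda I)$ with $\lambda=\rho/4$. Their covariances are at most $(3\|A\|^2+\lambda)I\preceq\rho I$. Each source satisfies $\mathbb Ee^{|S|}\le2e^{3(\cosh1-1)}$, which gives $\|S\|_{L^t}\le1.2\,t\le t^2$ for $t\ge2$. This proves part 1. By Lemma A.2,
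$$d_H^2\le\frac14\sum_{t\ge2\text{ even}}\frac{\|R_t\|^2}{t!\,(\rho/4)^t}. \tag{8}$$

**Choice of $\alpha$.** Let $q$ be the largest positive even integer with $\sigma_{4q+1}(A)\le(q\rho)^{-3q}$, or $q=0$ if there is none. It is finite because $\sigma_k\to1$. The inequality fails at $q+2$, so taking $k=4q+9$ in Definition 2.2 gives
$$\kappa\le\big((4q+9)\rho\big)^{7q+15}.$$

If $q\le22$, then $\kappa\le(97\rho)^{169}\le\rho^{676}$, since $\rho\ge8$. Take $\alpha=e_1$. Then (8) gives $d_H^2\le(\cosh(4/\rho)-1)/4\le1/\rho\le\kappa^{-1/676}$.

If $q\ge24$, then $N=q\rho\ge192$ and $\kappa\le N^{16q}$. Take $\alpha$ from Lemma A.3. The terms of (8) with $t\le q$ sum to at most $N^{-4q}$. For $t>q$, we have $\|R_t\|\le N^3$ and $t!\ge(q/e)^t$, so the $t$-th term is at most $N^6(4e/N)^t\le N^{6-t/2}$. Summing gives $d_H^2\le N^{-q/4}\le\kappa^{-1/64}$.

This proves part 2 with $c=1/676$.

**Removing the noise.** Suppose $\sum_jv_ja_ja_j^\top=I$ with $v_j\le1/2$. In both models, set $G=0$ and add an independent $N(0,\rho v_j/2)$ variable to each source $j\ne i$. The higher cumulants are unchanged, and the tail bound persists.

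The added vector has covariance $\frac\rho2(I-v_ia_ia_i^\top)$, which lies between $\rho I/4$ and $\rho I/2$. So the covariance bound still holds. The new laws arise from the old ones by convolution with a common Gaussian, which cannot increase $d_H$. ∎

### A.7 Proof of Theorem 4.3

We use equally spaced columns, a configuration also studied by Xiao et al. (2026). Let $m$ be the odd number in $\{\ell+1,\ell+2\}$. The first model has unit columns at angles $\pi/2+\pi j/m$, for $0\le j<m$. Each source is the sum of a standard Gaussian and an independent rate-one compound Poisson variable with symmetric jumps $\pm1$.

One column is $e_2$. Since $m$ is odd, both entries of every other column have modulus at least $\sin(\pi/2m)\ge1/m$. Assign $e_2$ to the noise of $X_2$, and any other column $a$ to the noise of $X_1$. Let $B_{21}\neq0$ be the ratio of the second entry of $a$ to the first. The remaining $m-2\le\ell$ sources are confounders with two children each.

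We have $\operatorname{Cov}(X)=mI$, so $\operatorname{corr}(f^\top X,S_j)=\sqrt{2/m}\,\langle f,a_j\rangle$ for unit $f$. Assumptions 3.2 and 3.3 therefore hold with margins $m^{-3/2}$. The standardized cumulant of order $2r\geq4$ is $2^{-r}\ge r^{-2r}$, so Assumption 2.3(a) holds.

The second model exchanges $X_1$ and $X_2$. Up to signs, its columns are a rotation of those of the first. For even $t<2m$, the tensor $\sum_ja_j^{\otimes t}$ is unchanged by rotating the columns. Indeed, the entries of $a_j^{\otimes t}$ have angular frequencies $2h$ with $|h|<m$, and summing over $j$ removes all but $h=0$.

The Gaussian parts of the sources contribute $N(0,\frac m2I)$ in both models. Lemma A.2 gives
$$d_H^2\le\sum_{t\ge2m}\frac{m^2}{t!\,(m/2)^t}\le m^2\sum_{t\ge2m}(e/m^2)^t\le2m^{2-2m}\le2\ell^{-2\ell}.\qquad∎$$

### A.8 Proof of Theorem 4.4

**Part 1.** Consider compressions $\Pi$ built as in Algorithm 1, with $r_h=h+1$ and $r_H=k$. One of them is lossless: choose the row space of each $\Phi_h$ to contain the $m$ vectors $\Psi_ha_j^{\otimes r_h}$.

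Restrict each $\Phi_h$ to an operator-norm net of the matrices with orthonormal rows, with mesh $\sigma/(2k\sqrt{\rho p})$. This leaves $e^{\mathrm{poly}}$ compressions. Since $\|\Pi-\Pi'\|\le\sum_h\|\Phi_h-\Phi_h'\|$, one of them satisfies $\|Uz\|\ge\sigma\|z\|/2$ for all $z$.

Draw $x,y$, so that (6) holds with probability at least $1-\eta/8$, and take $t=2k+2$. By Lemma 2.5, entrywise medians of $\mathrm{poly}$ many batch means attain the accuracy of Lemma A.1 for all these compressions simultaneously, with probability $1-\eta/2$. This uses $\mathrm{poly}/\varepsilon^2$ samples.

Choose $\zeta$ as in Section A.4, and select a compression that maximizes $\widehat m$. The maximum is $m$, and Lemma A.1 gives the conclusion.

**Part 2.** We combine the hidden-subspace argument of Diakonikolas et al. (2017) with the alternating construction of Diakonikolas et al. (2020).

Give $S_j$ the density $\varphi(1+g_j)$, where $\varphi$ is the standard normal density. Here $g_j$ is an even polynomial of degree at most $4m$ on $[-1,1]$, and zero elsewhere. The linear map from $g_j$ to the changes in the moments of orders $0,2,\dots,4m$ has a positive definite Gram matrix, so it is invertible. For small $\tau$, we can therefore arrange total mass one, variance one, $|g_j|\le1$, and
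$$\operatorname{cum}_{t}(S_j)=(-1)^j\tau\qquad(t=4,6,\dots,4m).$$
The density is at most $2\varphi$, so the tail bound holds.

Let $d_j\in\mathbb R^2$ be the unit vector at angle $\pi j/m$, for $1\le j\le m$. The $(m-1)$-th powers of these vectors are linearly independent by the Vandermonde determinant. For even $t<m$, we have $\sum_j(-1)^jd_j^{\otimes t}=0$, because $\sum_je^{2\pi\mathrm ij(h+m/2)/m}=0$ for $|h|<m/2$. Odd cumulants vanish by symmetry.

Thus $Z=\sum_jd_jS_j$ has the same moments as $N(0,\frac m2I_2)$ up to order $m-1$. Its likelihood ratio with respect to that law is at most $2^m$.

For a $p\times2$ matrix $V$ with orthonormal columns, let
$$X=VZ+G,\qquad G\sim N\big(0,\tfrac m2(I-VV^\top)\big).$$
Let $1+\chi_V$ be the likelihood ratio of $X$ with respect to $P_0=N(0,\frac m2I)$. The function $\chi_V$ depends only on $V^\top x$, has squared $L^2(P_0)$ norm at most $2^m$, and has no Hermite components of degree below $m$. Consequently
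$$|\langle\chi_V,\chi_{V'}\rangle|\le2^m\|V^\top V'\|^m.$$

For independent uniform $V,V'$, we have $\mathbb E\|V^\top V'\|^{2m}=O_m(p^{-m})$. So the operator $\mathbb E_V[\chi_V\otimes\chi_V]$ has Hilbert–Schmidt norm $O_m(p^{-m/2})$. Every query $f$ therefore satisfies $\mathbb E_V\langle f,\chi_V\rangle^2=O_m(p^{-m/2})$.

Answer all $q$ queries by their means under $P_0$. By Markov's inequality, these answers are valid for a uniform $V$, except with probability $O_m(q\gamma^{-2}p^{-m/2})$. The resulting output is independent of $V$, so it lies within $1/2$ of some $\pm Vd_j$ with probability $O(1/p)$. Success with probability $2/3$ thus forces $q\ge c_m\gamma^2p^{m/2}$. ∎
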